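# The Exact Breakdown Point of a Certifiable Solver for the Wahba Problem with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Wahba problem* one estimates a rotation from pairs of corresponding vectors, some of which may be wrong. Yang and Carlone introduced a semidefinite relaxation of its Truncated Least Squares (TLS) formulation, called QUASAR, and proved it tight when there is neither noise nor outliers. This work determines how many *adversarial* outliers QUASAR tolerates. Our first contribution is an explicit, deterministic condition under which QUASAR has a unique solution, of rank one, with outliers and with noise proportional to the truncation threshold. The second contribution is the exact breakdown point. Suppose there are $n$ inlier directions, $h$ is the largest number of them in a common plane, and the outlier residuals exceed a large constant multiple of the threshold. Then QUASAR withstands $m$ outliers **if and only if $m<n-h$**. For inliers in general position this reads $m\le n-3$, so the tolerated fraction tends to the optimal 50%. The third contribution is a proof that the redundant constraints are necessary: without them, one outlier, or noise equal to any fixed fraction of the threshold, can create a gap.

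## 1. Introduction

The *Wahba problem* [1] asks for the rotation that best maps vectors $a_k\in\mathbb R^3$ to vectors $b_k\in\mathbb R^3$, $k=1,\dots,N$. It arises in attitude determination, image stitching and point cloud registration. Because feature matching produces wrong pairs, the quadratic cost is often truncated at thresholds $c_k>0$:

$$\min_{R\in \mathrm{SO}(3)}\ f(R),\qquad f(R)=\sum_{k=1}^N\min\Big(\frac{|b_k-Ra_k|^2}{c_k^2},\,1\Big).\tag{1}$$

Yang and Carlone [2] relaxed (1) to a semidefinite program (SDP) and strengthened it with redundant constraints. The result, QUASAR, stayed tight at very high outlier rates in their experiments. Their guarantee [2, Theorem 7], however, assumes that all pairs are exact. Peng, Fazlyab and Vidal [3] extended the guarantee to small noise, and to outliers whose lengths $|a_k|$ and $|b_k|$ differ by more than $c_k$. No rotation fits such outliers, and they never occur among unit bearing vectors.

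We seek a guarantee that (i) admits outliers that agree on a wrong rotation, (ii) admits noise of the same order as the threshold, (iii) can be stated before the SDP is solved, and (iv) is sharp in the number of outliers.

**Contribution.** Our first contribution (Section 4) is a tightness theorem for QUASAR that involves no probabilistic model.

The second contribution (Section 5) is the exact number of outliers that QUASAR tolerates, for any set of pairwise non-parallel inlier directions. We also give explicit constants for well-spread inliers. Arbitrarily high outlier rates are tolerated when the outliers form small groups that contradict one another.

The third contribution (Section 6) shows that these guarantees are false for the weaker relaxations analyzed in [2] and [3].

## 2. Related Work

### 2.1 Tightness without outliers

Yang and Carlone [2] constructed a dual certificate for noiseless data. Peng et al. [3] shortened the proof and allowed sufficiently small noise (their Theorem 3.7). Neither analysis uses the constraints of QUASAR that couple two different measurements. Cifuentes et al. [4] give general conditions for a relaxation to remain tight near a noiseless instance, and Brynte et al. [5] study tightness for least squares problems over rotations.

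### 2.2 Tightness with outliers

**Rotation search.** The closest work is [3]. Besides the result on outliers of mismatched length (Theorem 3.2, with noise added in Theorem 3.9), it shows that outliers agreeing on a wrong rotation can defeat the relaxation considered there (Theorem 3.4). Our positive results cover such outliers.

**Estimation guarantees.** The recovery theorem of TEASER [6, Theorem 16] allows adversarial outliers, but relies on a certificate checked after solving. Carlone [7] bounds the error of moment relaxations when the inliers are certifiably anti-concentrated. These results do not establish that a relaxation is tight.

**Borrowed tools.** We treat a feasible matrix as a matrix of moments, as is usual in sum-of-squares robust statistics [7, 8], and we use the 0/1 form of the variables from [3]. Comparing $a_j\cdot a_k$ with $b_j\cdot b_k$ is a standard consistency test (see [9] for a recent use), and the leading eigenvalue of a compatibility matrix underlies spectral matching [10]. Our treatment of noise resolves an equilibrium load by a stress, an idea from the statics of frameworks [11].

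## 3. Problem Formulation: Robust Wahba

### 3.1 Quaternion formulation

Dividing $a_k$ and $b_k$ by $c_k$ makes every threshold equal to 1. This scaling is in force in Sections 3 and 4 and in Appendix A.

We identify $\mathbb R^4$ with the quaternions and write $q=s+v$, with scalar part $s$ and vector part $v$. A unit quaternion acts by $Ra=qaq^{-1}$. Define the linear maps

$$L_kq=b_kq-qa_k,\qquad M_kq=b_kq+qa_k .$$

Then $|b_k-Ra_k|=|L_kq|$. Given labels $\theta_k=+1$ (inlier) or $\theta_k=-1$ (outlier), the *lift* of $(R,\theta)$ is the outer product of the stacked vector $(q,\theta_1q,\dots,\theta_Nq)$ with itself.

### 3.2 Semidefinite relaxation

Let $Z$ have $4\times4$ blocks $Z_{kl}$, $0\le k,l\le N$. Up to a positive factor in the objective, QUASAR [2, Proposition 8] is

$$\min_{Z\succeq0}\ F(Z)=\frac12\sum_{k=1}^N\Big[\operatorname{tr}\big(L_k^{\mathsf T}L_k(Z_{00}+Z_{0k})\big)+\operatorname{tr}(Z_{00}-Z_{0k})\Big]$$

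subject to

$$\operatorname{tr}Z_{00}=1,\qquad Z_{kk}=Z_{00}\quad(k\ge1),\tag{2}$$

$$Z_{0k}=Z_{0k}^{\mathsf T}\quad(k\ge1),\tag{3}$$

$$Z_{kl}=Z_{kl}^{\mathsf T}\quad(k,l\ge1).\tag{4}$$

The *naive relaxation* of [2] keeps only (2). The relaxation of [3] is equivalent to keeping (2) and (3).

Every lift is feasible, and with the best labels it has cost $f(R)$. A relaxation *has a gap* if its value is strictly less than $\min f$.

## 4. Tightness with Noise and Outliers

Split the indices into a set $\mathcal I$ of $n$ inliers and a set $\mathcal O$ of $m$ outliers. Let $\hat R$ minimize $\sum_{i\in\mathcal I}|b_i-Ra_i|^2$.

We call QUASAR *exact* if its only solution is the lift of $\hat R$ with labels $+1$ on $\mathcal I$ and $-1$ on $\mathcal O$. In that case the solution has rank one, there is no gap, and $\hat R$ is the only minimizer of (1).

**Residuals and geometry.** Put

$$e_k=\hat R^{\mathsf T}b_k-a_k,\qquad p_k=\hat R^{\mathsf T}b_k+a_k,\qquad r_k=|e_k|,\qquad \ell=\max_k(|a_k|+|b_k|).$$

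Let $p_{\min}$ and $p_{\max}$ be the extreme values of $|p_i|$ on $\mathcal I$, and define

$$\nu=\max_{i\in\mathcal I}r_i,\qquad \chi=\frac{\ell}{p_{\min}},\qquad \gamma=\frac{\lambda_{\min}\big(\sum_{i\in\mathcal I}p_ip_i^{\mathsf T}\big)}{n\,p_{\max}^2},\qquad \rho=1-\frac{3\nu}{\sqrt\gamma}.$$

Here $\nu$ is the noise level, $\chi\ge1$ compares lengths, and $\gamma\le1/3$ measures how well the inliers span space.

**Strength of the inliers.** For $\tau>0$ let

$$G=\sum_{i\in\mathcal I}(1-r_i^2),\qquad H=\max_{|z|=1}\sum_{i\in\mathcal I}\frac{\tau^2}{\tau^2+(z\cdot p_i/|p_i|)^2},\qquad S=G-\frac H\rho .$$

The number $G$ is the cost saved by accepting the inliers. The number $H$ is a smooth count of the inliers within an angle of about $\tau$ of one plane.

**Strength of the outliers.** For $\kappa>1$, call an outlier *far* if $r_j\ge\kappa$ and *near* otherwise. Let $\mu$ be the largest eigenvalue of the compatibility matrix of the far outliers,

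$$K_{jk}=\min\Big(1,\ \frac{\ell}{|b_j\cdot b_k-a_j\cdot a_k|}\Big),$$

where $K_{jk}=1$ if the denominator vanishes. Always $\mu\le m$.

**Theorem 1 (Tightness with Noise and Outliers).** *Assume $p_{\min}\ge1$, $\gamma>0$, $\rho>0$, and $r_j>1$ for all $j\in\mathcal O$. Choose any $\tau>0$ and $\kappa>1$, and set*

$$\delta_{\rm far}=\frac\mu S+\frac{4\chi^2NH}{\rho\,\tau^2\kappa^2S^2},\qquad \delta_{\rm near}=\frac{4\chi^2}{\rho\gamma n}\sum_{j\ \rm near}\frac{r_j}{r_j-1}.$$

*If $S>0$ and $\delta_{\rm far}+\delta_{\rm near}<1$, then QUASAR is exact. If there are no far outliers, the condition $\delta_{\rm near}<1$ suffices.*

All proofs are in the Supplementary Material. The idea is that (4) forces the parts of a solution that accept two contradictory measurements to be almost orthogonal. Accepting a far outlier therefore requires giving up the inliers outside one plane.

Without outliers, the noise condition is just $\nu<\sqrt\gamma/3$, however small the threshold is relative to the vectors. Some penalty as $r_j\to1$ is unavoidable, because a measurement with $r_j=1$ can take either label.

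## 5. The Breakdown Point

We now state guarantees in terms of a ground truth $R^\circ$, for bearing vectors with a common threshold $c\in(0,1]$. Vectors in Sections 5 and 6 are not rescaled.

A *$(\nu_0,\kappa_0)$-instance* has unit vectors $a_k$, inlier set $\mathcal I=\{1,\dots,n\}$, and

$$|b_i-R^\circ a_i|\le\nu_0c\quad(i\in\mathcal I),\qquad |b_j|=1,\quad |b_j-R^\circ a_j|\ge\kappa_0c\quad(j\in\mathcal O).$$

Within these limits, an adversary chooses the noise and both vectors of every outlier.

**Theorem 2 (Exact Breakdown Point).** *Let $a_1,\dots,a_n$, $n\ge3$, be pairwise non-parallel unit vectors. Let $h$ be the largest number of them in one plane through the origin.*

1. *If $m<n-h$, there are $\nu_0,\kappa_0>0$, depending only on $a_1,\dots,a_n$, such that QUASAR is exact on every $(\nu_0,\kappa_0)$-instance with $m$ outliers, for every $c\in(0,1]$.*
2. *If $m\ge n-h$, then for all $\nu_0,\kappa_0>0$ and all sufficiently small $c$, QUASAR has a gap on some $(\nu_0,\kappa_0)$-instance with $m$ outliers.*

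In general position $h=2$, and the condition is $m\le n-3$. At the other extreme $h=n$, the relaxation can fail with no outliers at all. Thus the noiseless theorem of [2], which permits coplanar vectors, does not extend to noise of order $c$ in that case.

For explicit constants, define

$$\gamma_0=\lambda_{\min}\Big(\frac1n\sum_{i=1}^n a_ia_i^{\mathsf T}\Big),\qquad H_0(\tau)=\max_{|z|=1}\sum_{i=1}^n\frac{\tau^2}{\tau^2+(z\cdot a_i)^2}.$$

In the present units, $G=n-c^{-2}\sum_{i\le n}|b_i-\hat Ra_i|^2\ge(1-\nu_0^2)n$.

**Corollary 3 (Up to One Half of Outliers).** *Let $0<\varepsilon<1$. Assume $\gamma_0\ge1/4$, $H_0(\varepsilon/10)\le\varepsilon n/5$ and $c\le\varepsilon/10$. Then QUASAR is exact on every $(1/50,\,44/\varepsilon)$-instance with*

$$m\le G-\varepsilon n.$$

*For independent uniform directions $a_i$, the assumptions on $\gamma_0$ and $H_0$ hold almost surely for all large $n$.*

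The term $G$ is optimal, including its dependence on the noise. If $m>G$ outliers fit another rotation $R'$ exactly, then $f(R')\le n<n-G+m=f(\hat R)$, so $\hat R$ does not even solve (1).

Higher outlier rates are tolerated when the outliers disagree.

**Corollary 4 (Arbitrary Outlier Rates).** *Take $a_1,\dots,a_n$ as in Theorem 2, with $h<n$, and any $m$. There are $\nu_0,\kappa_0>0$, independent of $c$, with the following property. QUASAR is exact on every $(\nu_0,\kappa_0)$-instance whose $m$ outliers split into groups of size less than $n-h$, such that $|b_j\cdot b_k-a_j\cdot a_k|\ge\kappa_0c$ for $j,k$ in different groups.*

## 6. Necessity of the Redundant Constraints

**Proposition 5 (Failure of the Weaker Relaxations).** *Take $a_1,\dots,a_n$ as in Theorem 2 and any $\nu_0,\kappa_0>0$. For all sufficiently small $c$, both relaxations without (4) have a gap on a $(\nu_0,\kappa_0)$-instance with no outliers, and also on a noiseless one with a single outlier. On these instances their value is $O(c)$, while $\min f$ is bounded below by a positive constant.*

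## 7. Conclusions

QUASAR remains exact under adversarial outliers and noise proportional to the threshold. For outliers well separated from the threshold, the number it tolerates is determined by the largest coplanar set of inliers. This robustness depends on the constraints that couple pairs of measurements.

The outlier counts are sharp, but the constants for the noise and for the separation are not optimized. In particular, they do not reach the noise-to-threshold ratio used in the experiments of [2].

---

# Supplementary Material

## A. Proof of Theorem 1

Let $\hat q$ represent $\hat R$. Replacing $b_k$ by $\hat R^{\mathsf T}b_k$ and $q$ by $\hat q^{-1}q$ conjugates all blocks of $Z$ by one orthogonal matrix. This preserves the constraints and the cost, so we may assume $\hat R=I$. Then

$$L_k(s+v)=-\,e_k\cdot v+(s\,e_k+p_k\times v).\tag{A1}$$

Sums over $i$ run over $\mathcal I$.

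### A.1 Feasible matrices as second moments

Fix a feasible $Z$, and let $(q,q_1,\dots,q_N)$ be a centered Gaussian vector with covariance $Z$. For random vectors write $\langle x,y\rangle=\mathbb E\,x^{\mathsf T}y$ and $\|x\|^2=\langle x,x\rangle$. For matrices, $\|\cdot\|$ is the operator norm. Set

$$x_k=\tfrac12(q+q_k)=s_k+v_k,\qquad y_k=q-x_k.$$

Constraints (2)–(4) have two consequences.

- **(P1)** The matrix $\mathbb E\,xy^{\mathsf T}$ is symmetric for all real linear combinations $x,y$ of $q,q_1,\dots,q_N$.
- **(P2)** $\mathbb E\,x_ky_k^{\mathsf T}=0$, and hence $\|x_k\|^2+\|y_k\|^2=1$.

The cost is $F(Z)=\sum_k(\|L_kx_k\|^2+\|y_k\|^2)$.

Since $\rho>0$ and $\gamma\le1/3$, we have $\nu^2<1/27$. The weights $w_i=1-r_i^2$ therefore lie in $[26/27,1]$. For $j\in\mathcal O$ put $X_j=\|x_j\|$ and $\Lambda_j=\|L_jx_j\|$. By (P2),

$$F(Z)-f(\hat R)=E-\sum_{j\in\mathcal O}(X_j^2-\Lambda_j^2),\tag{A2}$$

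where

$$E=\sum_i\big(w_i\|y_i\|^2+\|L_ix_i\|^2-r_i^2\|x_i\|^2\big).$$

We will show that the gain on the outliers is at most $(\delta_{\rm far}+\delta_{\rm near})E$.

**Lemma A1 (Pair Identity).** *Let $L,M$ be the maps of a pair $(a,b)$, and let $L',M'$ be those of a pair $(a',b')$. For $x,y$ as in (P1),*

$$\langle Lx,M'y\rangle+\langle Mx,L'y\rangle=2(b\cdot b'-a\cdot a')\langle x,y\rangle.$$

*Proof.* For a fixed quaternion $g$,

$$(Lg)^{\mathsf T}M'g+(Mg)^{\mathsf T}L'g=2(bg)^{\mathsf T}(b'g)-2(ga)^{\mathsf T}(ga')=2(b\cdot b'-a\cdot a')|g|^2.$$

So the symmetric part of $L^{\mathsf T}M'+M^{\mathsf T}L'$ is $2(b\cdot b'-a\cdot a')I$. By (P1), the antisymmetric part contributes nothing. ∎

### A.2 Cost of the inliers

Define

$$\bar y=\frac1G\sum_iw_iy_i,\qquad \bar x=q-\bar y=\bar s+\bar v,\qquad d_i=x_i-\bar x=\bar y-y_i,\qquad u_i=p_i\times v_i,$$

$$D^2=\sum_i\|d_i\|^2,\qquad U^2=\sum_i\|u_i\|^2,\qquad Y^2=\sum_iw_i\|y_i\|^2=G\|\bar y\|^2+\sum_iw_i\|d_i\|^2.$$

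**Lemma A2 (Inliers).** $\ E\ge G\|\bar y\|^2+\rho(D^2+U^2)\ge\rho(Y^2+U^2)$.

*Proof.* The second inequality follows from $w_i\le1$ and $\rho\le1$. For the first, (A1) gives

$$E=Y^2+U^2+2\sum_i\langle s_ie_i,u_i\rangle-\sum_i\|e_i\times v_i\|^2.\tag{A3}$$

Put $\zeta=\nu/\sqrt\gamma<1/3$.

*Writing the noise as a stress.* Let $P$ and $B$ be the $n\times3$ matrices with rows $p_i$ and $e_i$. The quaternion $1$ minimizes $\sum_i|L_ig|^2$ over unit $g$, so (A1) yields $\sum_ie_i\times p_i=0$. Equivalently, $P^{\mathsf T}B$ is symmetric. Let

$$P^+=(P^{\mathsf T}P)^{-1}P^{\mathsf T},\qquad \Pi=PP^+,\qquad A=BP^+,\qquad \Omega=A+A^{\mathsf T}(I-\Pi).$$

The matrix $\Pi A=(P^+)^{\mathsf T}(P^{\mathsf T}B)P^+$ is symmetric, and hence so is $\Omega$. Also $\Omega P=B$, that is, $e_i=\sum_{k\in\mathcal I}\Omega_{ik}p_k$. Since $A=A\Pi$ and $\Pi$ is an orthogonal projector,

$$\|\Omega\|\le\sqrt2\,\|A\|\le\frac{\sqrt2\,\nu\sqrt n}{\sqrt{\gamma n}\,p_{\max}}=\frac{\sqrt2\,\zeta}{p_{\max}}.$$

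*The cross term.* By (P1), $\mathbb E[s_kv_i]=\mathbb E[s_iv_k]$. Therefore

$$\sum_{i,k\in\mathcal I}\Omega_{ik}\langle s_kp_k,u_i\rangle=\sum_{i,k\in\mathcal I}\Omega_{ik}\,(p_k\times p_i)\cdot\mathbb E[s_kv_i]=0,$$

because the summand changes sign when $i$ and $k$ are exchanged. Subtracting this zero gives

$$\sum_i\langle s_ie_i,u_i\rangle=\sum_i\langle(s_i-\bar s)e_i,u_i\rangle-\sum_{i,k\in\mathcal I}\Omega_{ik}\langle(s_k-\bar s)p_k,u_i\rangle.$$

The right side is at most $(\nu+\sqrt2\zeta)DU$ in absolute value.

*The last term.* For every $v\in\mathbb R^3$ we have $\sum_i|p_i\times v|^2\ge2\gamma np_{\max}^2|v|^2$. Using $p_i\times\bar v=u_i-p_i\times(v_i-\bar v)$ and $p_{\max}\ge1$, we obtain $\sqrt{2\gamma n}\,\|\bar v\|\le U+D$. Hence

$$\sum_i\|e_i\times v_i\|^2\le\nu^2\big(D+\sqrt n\|\bar v\|\big)^2\le(\nu+\zeta)^2(D^2+U^2).$$

Substituting both bounds in (A3),

$$E\ge G\|\bar y\|^2+\big[1-\nu^2-(\nu+\sqrt2\zeta)-(\nu+\zeta)^2\big](D^2+U^2).$$

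As $\nu\le\zeta/\sqrt3$, we have $\nu+\sqrt2\zeta\le2\zeta$ and $\nu^2+(\nu+\zeta)^2\le3\zeta^2\le\zeta$. The bracket is thus at least $1-3\zeta=\rho$. ∎

### A.3 Gain on the outliers

For $p\in\mathbb R^3$ let $J(p)g=(pg+gp)/2$. This map is linear in $p$, and $\|J(p)\|\le|p|$. Note also that $\|M_j\|\le\ell$.

Apply Lemma A1 to the pairs $(p_i/2,p_i/2)$ and $(a_j,b_j)$, with $x=x_i$ and $y=x_j$. We have $x_i=(x_j-y_i)+y_j$, and $y_j$ is uncorrelated with $x_j$ by (P2). So for all $i\in\mathcal I$ and $j\in\mathcal O$,

$$(p_i\cdot e_j)\,\langle x_j-y_i,x_j\rangle=\langle u_i,M_jx_j\rangle+\langle J(p_i)(x_j-y_i),L_jx_j\rangle.\tag{A4}$$

**Lemma A3 (Far Outliers).** *If $S>0$ and $\delta_{\rm far}<1$, then $\sum_{j\ \rm far}(X_j^2-\Lambda_j^2)\le\delta_{\rm far}E$.*

*Proof.* Here $j$ and $k$ range over the far outliers. Put $T_j^2=X_j^2+\Lambda_j^2/4$. Let $X^2,\Lambda^2,T^2$ be the sums of $X_j^2,\Lambda_j^2,T_j^2$.

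*Step 1: outliers against each other.* Lemma A1 gives

$$|b_j\cdot b_k-a_j\cdot a_k|\,|\langle x_j,x_k\rangle|\le\tfrac\ell2(\Lambda_jX_k+X_j\Lambda_k)\le\ell\,T_jT_k.$$

Also $|\langle x_j,x_k\rangle|\le T_jT_k$. Thus $|\langle x_j,x_k\rangle|\le K_{jk}T_jT_k$, and for all real $\alpha_j$,

$$\Big\|\sum_j\alpha_jx_j\Big\|^2\le\mu\sum_j\alpha_j^2T_j^2.\tag{A5}$$

*Step 2: one outlier against the inliers.* Let

$$\xi_{ij}=\frac{p_i\cdot e_j}{|p_i|\,r_j},\qquad \phi_{ij}=\frac{\tau^2}{\tau^2+\xi_{ij}^2},\qquad G_j=\sum_iw_i(1-\phi_{ij}).$$

Then $G-G_j=\sum_iw_i\phi_{ij}\le H$, so $G_j\ge S$.

Divide (A4) by $|p_i|$ and multiply it by $\xi_{ij}/\big(r_j(\tau^2+\xi_{ij}^2)\big)$. The latter factor has modulus at most $\sqrt{\phi_{ij}}/(\tau\kappa)$, so

$$(1-\phi_{ij})\big(X_j^2-\langle y_i,x_j\rangle\big)\le\frac{\sqrt{\phi_{ij}}}{\tau\kappa}\Big(\chi\|u_i\|X_j+(X_j+\|y_i\|)\Lambda_j\Big).\tag{A6}$$

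Set $\alpha_{ij}=(1-\phi_{ij})/G_j-1/G$. Using $(1-\phi_{ij})^2\le1-\phi_{ij}$,

$$\sum_iw_i\alpha_{ij}=0,\qquad \sum_iw_i\alpha_{ij}^2\le\frac1{G_j}-\frac1G\le\frac H{GS}.\tag{A7}$$

In particular $G_j^{-1}\sum_iw_i(1-\phi_{ij})y_i=\bar y-\sum_iw_i\alpha_{ij}d_i$. Sum (A6) over $i$ with weights $w_i/G_j$ and apply Cauchy–Schwarz:

$$X_j^2\le\Big\langle\bar y-\sum_iw_i\alpha_{ij}d_i,\ x_j\Big\rangle+\frac{\sqrt H}{\tau\kappa S}\Big(\chi UX_j+(\sqrt G\,X_j+Y)\Lambda_j\Big).$$

*Step 3: summing over the outliers.* By (A5), $\|\sum_jx_j\|\le\sqrt\mu\,T$. By (A5) and (A7),

$$\sum_iw_i\Big\|\sum_j\alpha_{ij}x_j\Big\|^2\le\frac{\mu H}{GS}\,T^2.$$

Therefore

$$X^2\le\sqrt\mu\,T\Big(\|\bar y\|+\sqrt{\tfrac H{GS}}\,D\Big)+\frac{\sqrt H}{\tau\kappa S}\Big(\chi\sqrt m\,UX+(\sqrt G\,X+\sqrt m\,Y)\Lambda\Big).\tag{A8}$$

*Step 4: comparison with $E$.* Suppose $X^2-\Lambda^2>\delta_{\rm far}E$. Then $X>0$, and $X^2-\Lambda^2\ge\delta E$ for some $\delta\in(\delta_{\rm far},1]$. This inequality, (A8) and Lemma A2 are homogeneous in the numbers $X,\Lambda,T,\|\bar y\|,D,U,Y,\sqrt E$. We may therefore scale these numbers so that $X=1$. Now

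$$\delta T^2E\le(1+\Lambda^2/4)(1-\Lambda^2)\le1-\tfrac34\Lambda^2.$$

By Lemma A2 and $T\ge1$, the vector

$$\Big(\sqrt{\delta G}\,T\|\bar y\|,\ \ \sqrt{\delta\rho}\,TD,\ \ \sqrt{\delta\rho}\,U,\ \ \tfrac{\sqrt3}2\Lambda\Big)$$

has norm at most 1. Moreover $Y^2\le1/(\delta\rho)$, so $\sqrt G+\sqrt m\,Y\le\sqrt{2N/(\delta\rho)}$. Insert this bound in (A8) and apply Cauchy–Schwarz against the displayed vector. The result is

$$\delta\le\frac\mu G+\frac{\mu H}{\rho GS}+\frac{H\,(\chi^2m+8N/3)}{\rho\,\tau^2\kappa^2S^2}.$$

The first two terms add up to $\mu/S$, because $S+H/\rho=G$. Also $\chi^2m+8N/3\le4\chi^2N$. Hence $\delta\le\delta_{\rm far}$, a contradiction. ∎

**Lemma A4 (Near Outliers).** *Every $j\in\mathcal O$ satisfies*

$$X_j^2-\Lambda_j^2\le\frac{4\chi^2}{\rho\gamma n}\,\frac{r_j}{r_j-1}\,E.$$

*Proof.* Let $\beta=(P^+)^{\mathsf T}e_j/r_j^2$. Then $\sum_i\beta_ip_i=e_j/r_j^2$ and $|\beta|\le1/(r_jp_{\max}\sqrt{\gamma n})$. Sum (A4) with weights $\beta_i$. Writing $\tilde Y^2=\sum_i\|y_i\|^2$ and using $r_j>1$, we get

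$$X_j^2\le\frac{X_j\Lambda_j}{r_j}+\frac{\tilde Y(X_j+\Lambda_j)+\chi UX_j}{\sqrt{\gamma n}}.$$

Let $t^2=X_j^2+\Lambda_j^2$. Lemma A2 gives $\tilde Y^2+U^2\le27E/(26\rho)$, and $(X_j+\Lambda_j)^2+\chi^2X_j^2\le3\chi^2t^2$. By Cauchy–Schwarz, the last numerator is at most $2\chi t\sqrt{E/\rho}$. Thus

$$X_j^2-\Lambda_j^2=2X_j^2-t^2\le-\Big(1-\frac1{r_j}\Big)t^2+4\chi t\sqrt{\frac E{\rho\gamma n}}.$$

Maximizing over $t$ proves the claim. ∎

### A.4 Optimality and uniqueness

By (A2) and Lemmas A2–A4, every feasible $Z$ satisfies

$$F(Z)-f(\hat R)\ge(1-\delta_{\rm far}-\delta_{\rm near})E\ge0,$$

where $\delta_{\rm far}$ is omitted if there are no far outliers. The lift of $\hat R$ has cost $f(\hat R)$, so it is optimal.

For any optimal $Z$ we get $E=0$. Lemma A2 then gives $y_i=0$ and $u_i=0$ for all inliers. So $x_i=q$, and the vector part of $q$ is parallel to every $p_i$. Since $\gamma>0$, the quaternion $q$ is almost surely real.

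By (P2), $\mathbb E\,x_jx_j^{\mathsf T}\preceq\mathbb E\,qq^{\mathsf T}$. Each $x_j$ is therefore real too, and $\Lambda_j=r_jX_j$. Now (A2) reads $0=\sum_{j\in\mathcal O}(r_j^2-1)X_j^2$, which forces $x_j=0$. Hence $Z$ is the lift of $\hat R$ with the stated labels. ∎

## B. Proof of Theorem 2

From here on $a_k,b_k$ are the unscaled vectors of Section 5. The quantities of Sections 3 and 4 are computed from $(a_k/c,\,b_k/c)$.

### B.1 From the ground truth to the least squares fit

**Lemma A5 (Perturbation).** *Consider a $(\nu_0,\kappa_0)$-instance with $\gamma_0>0$ and $\bar\nu:=2\nu_0/\sqrt{\gamma_0}\le1$. Then $\nu\le\bar\nu$, $p_{\min}\ge1$, $r_j\ge\kappa_0-1$ on $\mathcal O$, and*

$$\chi\le\frac{2+\bar\nu c}{2-\bar\nu c},\qquad \sqrt\gamma\ge\frac{2\sqrt{\gamma_0}-\bar\nu c}{2+\bar\nu c},\qquad H\le\Big(1+\frac{\bar\nu c}\tau\Big)^2H_0(\tau).$$

*Proof.* A difference of two rotations has two equal singular values and a zero one. By optimality of $\hat R$ and the triangle inequality,

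$$2n\gamma_0\|\hat R-R^\circ\|^2\le\sum_i|(\hat R-R^\circ)a_i|^2\le4n\nu_0^2c^2.$$

So each scaled residual changes by at most $\nu_0\sqrt{2/\gamma_0}$ between $R^\circ$ and $\hat R$. As $\gamma_0\le1/3$, this gives the bounds on $\nu$ and $r_j$.

Next, $cp_i=2a_i+ce_i$ with $|e_i|\le\bar\nu$. This gives the bounds on $p_{\min}$ and $\chi$. The bound on $\gamma$ follows by perturbation of the least singular value.

Finally, $p_i/|p_i|$ is within $\bar\nu c$ of $a_i$. For unit $z$ it follows that

$$\sqrt{\tau^2+(z\cdot a_i)^2}\le\Big(1+\frac{\bar\nu c}{\tau}\Big)\sqrt{\tau^2+(z\cdot p_i/|p_i|)^2},$$

which bounds $H$. ∎

### B.2 Exactness below the breakdown point

Assume $h<n$, so that $\gamma_0>0$. We take $\kappa=\kappa_0-1$, so all outliers are far. We prove exactness under the condition

$$\mu\le n-h-\tfrac12,\tag{A9}$$

which holds when $m<n-h$ because $\mu\le m$.

Any $h+1$ of the inlier directions span $\mathbb R^3$. By compactness there is $\sigma>0$ such that, for every unit $z$, at most $h$ inliers have $|z\cdot a_i|<\sigma$. Hence $H_0(\tau)\le h+n\tau^2/\sigma^2$. Fix $\tau$ with $H_0(\tau)\le h+1/8$.

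By Lemma A5 and $G\ge(1-\nu_0^2)n$, a sufficiently small $\nu_0$ ensures

$$\rho\ge\tfrac12,\qquad \chi\le2,\qquad S\ge n-h-\tfrac14$$

for all instances and all $c\le1$. Then $\mu/S\le1-1/(4n)$.

Since $H\le n$ and $S\ge3/4$, the second term of $\delta_{\rm far}$ is less than $1/(4n)$ once $\kappa_0$ exceeds a bound depending only on $\tau$ and $N$. Theorem 1 now applies. In part 1 we have $N<2n$, so the constants depend only on $a_1,\dots,a_n$. ∎

### B.3 Feasible points of low cost

The next lemma shows that QUASAR can accept coplanar measurements almost for free, even when no rotation fits them. Implied constants may depend on everything except $c$.

**Lemma A6 (Low-cost Feasible Points).** *Let $\mathcal J$ be a set of indices. For $k\in\mathcal J$, fix orthogonal unit vectors $a_k,z_k$ and a real number $t_k$. Suppose that $b_k=a_k+ct_kz_k+O(c^2)$ as $c\to0$.*

1. *There is $Z\succeq0$ satisfying (2) and (3) with $F(Z)\le N-|\mathcal J|+O(c)$.*
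2. *Suppose also that all $z_k$ equal one vector $z$, and that for $k,l\in\mathcal J$ either $a_k,a_l$ are non-parallel or $(a_k,t_k)=(a_l,t_l)$. Then $Z$ can be chosen to satisfy (4) as well.*

*Proof.* Let $g_0\in\mathbb R^4$ be the quaternion 1, and let $g_k=g_0+\frac12ct_k\,a_k\times z_k$. Let $\mathcal P_k\subset\mathbb R^4$ be the span of $g_k$ and $a_k$, with orthogonal projector $\Pi_k$. Every $s+v\in\mathcal P_k$ satisfies

$$s\,ct_kz_k+2a_k\times v=0.\tag{A10}$$

For $\lambda>0$, define a matrix $W$ with blocks indexed by $\{0\}\cup\mathcal J$:

$$W_{00}=g_0g_0^{\mathsf T}+(2|\mathcal J|+1)\lambda I,\qquad W_{0k}=W_{k0}=W_{kk}=g_kg_k^{\mathsf T}+\lambda\Pi_k.$$

It remains to choose $W_{kl}$ for distinct $k,l\in\mathcal J$.

- In part 1, take $W_{kl}=g_kg_l^{\mathsf T}$.
- In part 2, the lines $g_k+\mathbb Ra_k$ and $g_l+\mathbb Ra_l$ lie in the affine plane $\{g_0+v:v\in\mathbb R^3,\ v\perp z\}$. They are non-parallel or equal, so they share a point $g_{kl}=g_{lk}=g_0+O(c)$. Take the symmetric block $W_{kl}=g_{kl}g_{kl}^{\mathsf T}$.

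*Positivity.* In both cases, each block in row $k\in\mathcal J$ has range in $\mathcal P_k$. So it suffices to test $W$ on vectors $\psi=(\psi_0,(\psi_k)_{k\in\mathcal J})$ with $\psi_k\in\mathcal P_k$. The rank-one part of every block is $g_0g_0^{\mathsf T}+O(c)$. Hence

$$\psi^{\mathsf T}W\psi\ge\Big(\sum_{k\in\{0\}\cup\mathcal J}g_0^{\mathsf T}\psi_k\Big)^2+\lambda\Big[|\psi_0|^2+\sum_{k\in\mathcal J}\big(2|\psi_0|^2+2\psi_0^{\mathsf T}\psi_k+|\psi_k|^2\big)\Big]-C_1c|\psi|^2,$$

with $C_1>0$ independent of $c$ and $\lambda$. The bracket is at least $|\psi|^2/2$. So $W\succeq0$ for $\lambda=2C_1c$.

*Feasibility.* Let $(q,(x_k)_{k\in\mathcal J})$ be centered Gaussian with covariance $W/\operatorname{tr}W_{00}$. Put $x_k=0$ for $k\notin\mathcal J$, and $q_k=2x_k-q$ for all $k$. Let $Z$ be the covariance of $(q,q_1,\dots,q_N)$. Since $W_{0k}=W_{kk}$, it satisfies (2) and (3). In part 2 all blocks of $W$ are symmetric, so $Z$ satisfies (4).

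*Cost.* An index outside $\mathcal J$ costs 1. For $k\in\mathcal J$ we have $\|q-x_k\|^2=1-\|x_k\|^2=O(c)$. Moreover $x_k=s_k+v_k$ lies in $\mathcal P_k$ almost surely, and $\|v_k\|^2=O(c)$. By (A10),

$$c\,L_kx_k=s_k(b_k-a_k-ct_kz_k)+(b_k-a_k)\times v_k-(b_k-a_k)\cdot v_k.$$

The right side has squared norm $O(c^4)+O(c^3)$. Thus $\|L_kx_k\|^2=O(c)$. ∎

### B.4 A gap at and above the breakdown point

Let $m\ge n-h$. We may assume $\nu_0\le1$. Take $R^\circ=I$, and number the inliers so that $a_1,\dots,a_h$ are orthogonal to a unit vector $z$.

For distinct inliers $i,k$, the vectors $a_i,a_k,a_i\times a_k$ form a basis. Since rotations preserve cross products, there is a constant $C_0$ such that

$$\|R-I\|\le C_0\max(|Ra_i-a_i|,\ |Ra_k-a_k|)\tag{A11}$$

for all such $i,k$ and all rotations $R$.

Choose a unit vector $a_0\perp z$ that is parallel to no inlier, and let $t=\kappa_0+2C_0+3$. Define

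$$b_1=\frac{a_1+\nu_0cz}{|a_1+\nu_0cz|},\qquad b_i=a_i\quad(2\le i\le n),\qquad (a_j,b_j)=\Big(a_0,\ \frac{a_0+tcz}{|a_0+tcz|}\Big)\quad(j\in\mathcal O).$$

For small $c$ we have $\nu_0c/2\le|b_1-a_1|\le\nu_0c$ and $|b_j-a_j|\ge(t-1)c$. So this is a $(\nu_0,\kappa_0)$-instance.

Apply part 2 of Lemma A6 with $\mathcal J=\{1,\dots,h\}\cup\mathcal O$. It shows that the value of QUASAR is at most $n-h+O(c)$.

To bound $f$ from below, fix $R$ and put $\varrho_k=|b_k-Ra_k|/c$.

*Case 1: some outlier has $\varrho_j<1$.* Then $\|R-I\|\ge(t-2)c>2C_0c$. An inlier with $\varrho_i<1$ has $|Ra_i-a_i|\le2c$, so by (A11) there is at most one such inlier. Thus $f(R)\ge n-1\ge n-h+1$, since $h\ge2$.

*Case 2: no outlier has $\varrho_j<1$.* By (A11),

$$\nu_0/2\le\varrho_1+\|R-I\|/c\le\varrho_1+C_0\max(\varrho_2,\varrho_3).$$

So one of the first three inliers costs at least $\eta=\big(\nu_0/(2+2C_0)\big)^2<1$. Thus $f(R)\ge m+\eta\ge n-h+\eta$.

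In both cases $f(R)\ge n-h+\eta$, with $\eta>0$ independent of $c$. For small $c$ there is therefore a gap. ∎

## C. Proof of Corollary 3

Take $\tau=\varepsilon/10$ and $\kappa=43/\varepsilon$. In Lemma A5 we have $\bar\nu\le0.08$ and $\bar\nu c\le0.08\tau\le0.008$. Hence all outliers are far, and

$$\chi\le1.01,\qquad \sqrt\gamma\ge0.49,\qquad \rho\ge\tfrac12,\qquad \frac H\rho\le2(1.08)^2\,\frac{\varepsilon n}5\le\frac{\varepsilon n}2.$$

The assumption $m\le G-\varepsilon n$ gives

$$S-\mu\ge\frac{\varepsilon n}2\ge\frac H\rho,\qquad S\ge\frac G2\ge0.49n,\qquad N\le2n.$$

It follows that

$$\frac{4\chi^2N}{\tau^2\kappa^2S}\le\frac{8(1.01)^2}{(4.3)^2(0.49)}<1,\qquad\text{so}\qquad \delta_{\rm far}<\frac\mu S+\frac{H}{\rho S}\le1.$$

Theorem 1 gives exactness.

For uniform directions, $z\cdot a_i$ is uniform on $[-1,1]$. By the uniform law of large numbers, almost surely $\gamma_0\to1/3$ and $H_0(\tau)/n\to\tau\arctan(1/\tau)<2\tau$. ∎

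## D. Proof of Corollary 4

Take $\nu_0\le1$, so that $\ell\le3/c$. For outliers in different groups, the scaled inner products differ by at least $\kappa_0/c$. Hence $K_{jk}\le3/\kappa_0$. Bounding $\mu$ by the largest row sum of $K$ gives

$$\mu\le n-h-1+3m/\kappa_0.$$

For $\kappa_0\ge6m$ this implies (A9), and Section B.2 completes the proof. ∎

## E. Proof of Proposition 5

Use the instance of Section B.4, first with $m=0$, and then with $m=1$ and $b_1$ replaced by $a_1$. The case analysis there gives $\min f\ge\eta$ for the first instance and $\min f\ge1$ for the second.

In both instances, part 1 of Lemma A6 applies with $\mathcal J=\{1,\dots,N\}$; for a noiseless inlier take $t_k=0$ and any unit $z_k\perp a_k$. Both relaxations without (4) therefore have value $O(c)$. ∎
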